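\documentclass[12pt]{article}

\usepackage[authoryear]{natbib}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\usepackage{bm}

\newcommand{\Es}{\mathbb{E}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A short derivation of the local power of the LR, Wald, score and gradient tests in dispersion models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the expansions of Lemonte and Ferrari for the
distribution functions of the likelihood ratio, Wald, score and gradient statistics in
dispersion models under Pitman alternatives. Apart from terms that average out, the four
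statistics differ by cubic forms in the efficient score. One Gaussian integral therefore
yields all the coefficients, both for a test on regression parameters and for a test on the
precision parameter. The $O(n^{-1})$ bound for the remainder is proved under explicit
regularity conditions.
\end{abstract}

\section{Introduction}\label{introduction}

Dispersion models (DMs), due to \cite{Jorgensen1987, Jorgensen1997}, enlarge the generalised
linear models of \cite{NelderWedderburn1972} so as to take in, among others, von Mises,
log-gamma and simplex responses. A hypothesis in such a model can be tested with the likelihood
ratio, Wald or score statistic, or with the gradient statistic of \cite{Terrell2002}. Under
Pitman alternatives the four have a common noncentral chi-square limit, so a comparison of their
powers has to rest on the term of order $n^{-1/2}$.

\cite{LF2011}, henceforth LF, gave this term for continuous DMs, extending work of
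\cite{Cordeiro1994}, \cite{Ferrari1997} and \cite{Lemonte2011}. Their derivation has two
stages. It takes general expansions from three papers: \cite{Hayakawa1975} for the likelihood
ratio and Wald statistics, \cite{HarrisPeers1980} for the score statistic and \cite{LF2012} for
the gradient statistic. It then specialises them one at a time, in a long calculation that LF
do not print.

Our purpose is to replace both stages by one short argument, which uses none of these
expansions. Three observations make this possible. First, the statistics can be compared before
any expectation is taken: expanding about the unrestricted estimate and completing a square
shows that they differ by cubic forms. Second, in coordinates in which the information matrix
is the identity, the nuisance and interest parts of the score are independent under the Gaussian
weight that we have to integrate against. Third, the model enters only through the expected
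third derivative of the log-likelihood and the derivative of the information, and in a DM both
are given by the chain rule. The coefficients turn out to be fixed linear combinations of five
numbers.

Several ingredients are classical. Treating a family of statistics through a common stochastic
expansion is the method of \cite{Taniguchi1991}, \cite{RaoMukerjee1997} and
\citet[Ch.~2]{Tamaki2006}, and \cite{Eguchi1991} studied local power with nuisance parameters
geometrically. Regressing the Hessian on the score goes back to \cite{Efron1975}. Our control of
the remainder follows \cite{BhattacharyaGhosh1978} and \cite{ChandraGhosh1979, ChandraGhosh1980},
and Lemma~\ref{edgeworth} is the standard Fourier argument of \cite{BhattacharyaRao1976},
written out in the form we need. The formulae are those of LF; our contribution is the proof.

Section~\ref{tests} fixes the notation and the regularity conditions, and Section~\ref{DMs}
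computes what we need about DMs. Section~\ref{main_result} states the expansion for regression
parameters and deduces it from a general formula, which is proved in Section~\ref{derivation}.
Section~\ref{power} compares the powers, Section~\ref{test_phi} treats the precision parameter
and Section~\ref{conclusions} contains some final remarks.

\section{Background}\label{tests}

Let $Y_1,\ldots,Y_n$ be independent with densities $\pi_l(y;\omega)$, where
$\omega=(\omega_1,\omega_2)$ and $\omega_2$ has dimension $\nu$. Write $\ell_l=\log\pi_l$ and
$\ell=\sum_l\ell_l$, and let $K(\omega)$ be the information matrix. We test
$\mathcal{H}_0:\omega_2=\omega_{20}$. Hats and tildes denote evaluation at the unrestricted and
restricted maximum likelihood estimators, and $\Delta=\wh\omega-\wt\omega$. The likelihood
ratio, Wald, score and gradient statistics are
\[
S_1=2(\wh\ell-\wt\ell\,),\qquad S_2=\Delta^\top\wh K\Delta,\qquad
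S_3=\wt\ell'^{\top}\wt K^{-1}\wt\ell',\qquad S_4=\wt\ell'^{\top}\Delta .
\]
Everything below also holds for the other usual form of the Wald statistic,
$S_2^*=\Delta_2^\top(\wh K^{22})^{-1}\Delta_2$, where $K^{22}$ is the $(2,2)$ block of $K^{-1}$.

Fix a point $\omega_0$ of the null hypothesis. The true parameter is $\omega_0+\delta$, with
$\delta=(0,\epsilon)$ and $\epsilon=O(n^{-1/2})$. The symbols $\Pr$ and $\Es$ refer to it, and
$\Es_0$ refers to $\omega_0$. LF assume continuous responses and the usual regularity conditions,
which they do not list. We use the following version of them, in which $\Omega$ is a ball
centred at $\omega_0$.

\begin{itemize}
\item[(A1)] The support of $\pi_l$ does not depend on $\omega$, and $\ell_l$ has four continuous
derivatives on $\Omega$. These are bounded on $\Omega$ by a function $\Lambda_l(y)$ with
$\sup_{l}\sup_{\omega\in\Omega}\Es_\omega\Lambda_l^j<\infty$ for every $j$.
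\item[(A2)] The eigenvalues of $K(\omega_0)/n$ are bounded away from zero. For every $r>0$, with
probability $1-O(n^{-1})$ both estimators exist and lie within $r$ of $\omega_0$.
\item[(A3)] Centre the derivatives of $\ell_l$ of orders one to three at $\omega_0$ under $\Es_0$,
and discard those that are linear combinations of the rest, with coefficients not depending on
$l$. The remaining vector $\xi_l\in\mathbb{R}^m$ satisfies Cram\'er's condition
\[
\limsup_{n}\ \sup_{|a|\ge r}\ n^{-1}\sum_{l=1}^n|\Es_0\exp(\ii a^\top\xi_l)|<1
\quad\mbox{for every } r>0.
\]
\end{itemize}
Condition (A3) is where continuity enters, and Proposition~\ref{cramer} verifies it for smooth
DMs. By Fubini's theorem, (A1) allows the differentiations under the integral sign made below.

We regard derivatives as multilinear forms and evaluate them at $\omega_0$ unless stated
otherwise. Put
\begin{gather*}
\kappa(a,b,c)=\Es_0\ell'''(a,b,c),\qquad
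\rho(a,b,c)=\sum_l\Es_0\{\ell_l'(a)\ell_l'(b)\ell_l'(c)\},\\
\Gamma(a;b,c)=\sum_l\Es_0\{\ell_l'(a)\ell_l''(b,c)\},\qquad \sigma=\rho+\Gamma,
\end{gather*}
and let $\dot K(a;b,c)$ be the derivative of $b^\top K(\omega)c$ in the direction $a$. For any
of these forms we abbreviate $\kappa(a,a,a)$ to $\kappa[a]$, and for a symmetric matrix $N$ we
write $\kappa(a,N)=\sum_{r,s}N_{rs}\kappa(a,e_r,e_s)$, where the $e_r$ are the coordinate vectors.
Differentiating $K=-\Es_\omega\ell''=\sum_l\Es_\omega\ell_l'\ell_l'^\top$ gives the Bartlett
identities
\begin{equation}\label{bartlett}
\dot K(a;b,c)=-\kappa(a,b,c)-\Gamma(a;b,c)=\rho(a,b,c)+\Gamma(b;a,c)+\Gamma(c;a,b).
\end{equation}
Hence
\begin{equation}\label{bartlett2}
\rho[a]=-\kappa[a]-3\Gamma[a]=2\kappa[a]+3\dot K[a],\qquad
\sigma(a;b,b)=\kappa(a,b,b)+2\dot K(b;a,b).
\end{equation}

Finally, with $K=K(\omega_0)$ partitioned like $\omega$, let
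\[
A=\diag\{K_{11}^{-1},0\},\qquad M=K^{-1}-A,\qquad
\mu=MK\delta=(-K_{11}^{-1}K_{12}\epsilon,\ \epsilon),\qquad \lambda=\tfrac12\mu^\top K\mu .
\]
We denote by $G_{\nu,\lambda}$ the noncentral chi-square distribution function with $\nu$
degrees of freedom and mean $\nu+2\lambda$, so that
\begin{equation}\label{laplace}
\int e^{sx}\,\dd G_{\nu,\lambda}(x)=\tau^{\nu/2}e^{\lambda(\tau-1)},
\qquad \tau=(1-2s)^{-1},\quad s<0 .
\end{equation}

\section{Dispersion models}\label{DMs}

In a DM the parameter is $\omega=(\beta,\phi)$, with $\beta\in\mathbb{R}^p$ and $\phi>0$, and
\[
\ell_l=\phi\,t(Y_l,\theta_l)+c(Y_l,\phi),\qquad d(\theta_l)=\eta_l=f(x_l;\beta),
\]
where $t$, $c$, the link $d$ and the predictor $f$ are known. Let $x_l^*$ and $X_l^*$ be the
gradient and the Hessian of $\eta_l$ with respect to $\beta$. As in LF, put
$D_{jl}=\Es_\omega(\partial^jt/\partial\theta_l^j)$, so that $D_{1l}=0$, and put
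$D_{2l}'=\partial D_{2l}/\partial\theta_l$ and
$\alpha_j=\sum_l\Es_\omega(\partial^jc/\partial\phi^j)$. With $\theta_l'$ and $\theta_l''$ the
derivatives of $\theta_l$ with respect to $\eta_l$, define
\[
W_l=-\theta_l'^2D_{2l},\qquad G_l=-\theta_l'\theta_l''D_{2l},\qquad
F_l=G_l-\theta_l'^3D_{3l},\qquad E_l=-\theta_l'^3D_{2l}' .
\]
At every parameter value, $K=\diag\{K_\beta,-\alpha_2\}$ with
$K_\beta=\phi\sum_lW_lx_l^*x_l^{*\top}$.

The first three derivatives of $t$ with respect to $\eta_l$ have expectations $0$, $-W_l$ and
$-(F_l+2G_l)$, and $\partial W_l/\partial\eta_l=E_l+2G_l$. For directions $a,b,c$ in the
$\beta$-space write $a_l=x_l^{*\top}a$ and $X_l^{ab}=a^\top X_l^*b$. The chain rule gives
\begin{align}
\kappa(a,b,c)&=-\phi\sum_l\{(F_l+2G_l)a_lb_lc_l+W_l(a_lX_l^{bc}+b_lX_l^{ac}+c_lX_l^{ab})\},
\label{dm1}\\
\dot K(a;b,c)&=\phi\sum_l\{(E_l+2G_l)a_lb_lc_l+W_l(b_lX_l^{ac}+c_lX_l^{ab})\}.\label{dm2}
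\end{align}
Since $\rho$ is symmetric, (\ref{bartlett2}) then yields
\begin{align}
\rho(a,b,c)&=\phi\sum_l(3E_l-2F_l+2G_l)a_lb_lc_l,\label{dm3}\\
\sigma(a;b,b)&=\phi\sum_l\{(2E_l-F_l+2G_l)a_lb_l^2+W_la_lX_l^{bb}\}.\label{dm4}
\end{align}
If one of $a,b$ is a $\beta$-direction and the other is the $\phi$-direction $e_\phi$, then
$\dot K(b;a,b)=0$, because $K$ is block diagonal everywhere. So $\sigma(a;b,b)=\kappa(a,b,b)$ in
this case. As $\partial\ell/\partial\beta$ is proportional to $\phi$, we get, for a
$\beta$-direction $b$,
\begin{equation}\label{dm5}
\sigma(b;e_\phi,e_\phi)=0,\qquad \sigma(e_\phi;b,b)=-b^\top K_\beta b/\phi .
\end{equation}

The next result is not used in the proofs. It shows that (A3) holds for smooth continuous DMs
with replicated designs, and almost surely with independent, identically distributed covariates.

\begin{proposition}\label{cramer}
Suppose that the response has a positive density on an open interval and none outside it, and
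that this density and the $y$-derivatives of the components of $\xi_l$ are continuous functions
of $(y,x_l)$. Suppose also that every neighbourhood of every design point contains a fraction of
$x_1,\ldots,x_n$ that stays bounded away from zero for large $n$. Then {\rm (A3)} holds.
\end{proposition}

\begin{proof}
Let $|a_0|=1$. Because redundant components were discarded, some $a_0^\top\xi_j$ is not
identically zero. It has mean zero, so its $y$-derivative is nonzero at some point. By continuity
and a change of variable there is $\vartheta>0$ such that, for $(a,x_l)$ near $(a_0,x_j)$, the law
of $a^\top\xi_l$ dominates $\vartheta$ times Lebesgue measure on an interval of length
$\vartheta$. Thus $|\Es_0\exp(\ii sa^\top\xi_l)|$ is bounded away from one for $|s|\ge r$, for a
positive fraction of the indices $l$. Finitely many such neighbourhoods cover the unit sphere.
\end{proof}

\section{Nonnull asymptotic distributions in DMs}\label{main_result}

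Let $\beta=(\beta_1,\beta_2)$, with $\beta_1$ of dimension $q$, and consider
$\mathcal{H}_0:\beta_2=\beta_{20}$ under the alternative $\beta_2=\beta_{20}+\epsilon$. The
nuisance parameter is $(\beta_1,\phi)$ and $\nu=p-q$. The $\phi$-components of $\delta$ and $\mu$
vanish, and we omit them. Put
\[
\epsilon^*=(K_{\beta11}^{-1}K_{\beta12}\epsilon,\ -\epsilon),\qquad
A_\beta=\diag\{K_{\beta11}^{-1},0\},\qquad M_\beta=K_\beta^{-1}-A_\beta,
\]
and
\begin{align*}
T_l&=x_l^{*\top}\epsilon^*, & B_l&=x_l^{*\top}\delta, & C_l&=\epsilon^{*\top}X_l^*\epsilon^*,\\
P_l&=\delta^\top X_l^*\epsilon^*, & U_l&=\phi\,\tr(X_l^*K_\beta^{-1}), & J_l&=\phi\,\tr(X_l^*A_\beta),\\
H_l&=\phi\,x_l^{*\top}M_\beta X_l^*\epsilon^*, & Z_{dl}&=\phi\,x_l^{*\top}K_\beta^{-1}x_l^*, &
Z_{1dl}&=\phi\,x_l^{*\top}A_\beta x_l^* .
\end{align*}
A bold capital denotes the $n\times n$ diagonal matrix with the corresponding entries, evaluated
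at $\omega_0$. These are the matrices that bear the same names in LF.

\begin{theorem}[Lemonte and Ferrari]\label{thm_beta}
Assume {\rm (A1)--(A3)}. For every $x>0$ and $i=1,2,3,4$,
\begin{equation}\label{expansion}
\Pr(S_i\le x)=G_{\nu,\lambda}(x)+\sum_{k=0}^3b_{ik}G_{\nu+2k,\lambda}(x)+O(n^{-1}),
\end{equation}
where $b_{i0}=-(b_{i1}+b_{i2}+b_{i3})$ and
\begin{equation}\label{table}
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|ccc}
 & b_{i1} & b_{i2} & b_{i3}\\ \hline
S_1 & b_{11} & \rho_3/6 & 0\\
S_2 & b_{11}+\kappa_1/2 & (\rho_3+\kappa_3)/6-\kappa_1/2 & -\kappa_3/6\\
S_3 & b_{11}-\rho_1/2 & \rho_1/2 & \rho_3/6\\
S_4 & b_{11}-\kappa_1/4 & (2\rho_3-\kappa_3)/12+\kappa_1/4 & \kappa_3/12
\end{array}
\end{equation}
Here $\lambda=\frac12\epsilon^\top(K_{\beta22}-K_{\beta21}K_{\beta11}^{-1}K_{\beta12})\epsilon$ and
\begin{align*}
b_{11}&=\frac{\phi}{2}\tr\{(\bm E+2\bm G)\bm B\bm T^2+(2\bm E-\bm F+2\bm G)\bm T^3
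+\bm W\bm T(\bm C+2\bm P)\}\\
&\quad+\frac12\tr\{(2\bm E-\bm F+2\bm G)\bm Z_{1d}\bm T+\bm W\bm J\bm T\},\\
\kappa_1&=\tr\{(\bm F+2\bm G)(\bm Z_d-\bm Z_{1d})\bm T+\bm W\bm T(\bm U-\bm J)+2\bm W\bm H\},\\
\kappa_3&=\phi\,\tr\{(\bm F+2\bm G)\bm T^3+3\bm W\bm T\bm C\},\\
\rho_1&=-\tr\{(3\bm E-2\bm F+2\bm G)(\bm Z_d-\bm Z_{1d})\bm T\},\\
\rho_3&=-\phi\,\tr\{(3\bm E-2\bm F+2\bm G)\bm T^3\}.
\end{align*}
\end{theorem}

Substituting into (\ref{table}) and collecting terms gives exactly the twelve coefficients
listed in Section~4 of LF. Their formula for $\lambda$ shows a further factor $\phi$. That factor
is already contained in $K_\beta$ and should be counted only once.

We obtain Theorem~\ref{thm_beta} from a formula that does not depend on the form of the model.

\begin{theorem}\label{thm_general}
In any model satisfying {\rm (A1)--(A3)}, formulae {\rm (\ref{expansion})} and
{\rm (\ref{table})} hold with $\lambda=\frac12\mu^\top K\mu$ and
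\begin{gather*}
b_{11}=\tfrac12\{\dot K(\delta;\mu,\mu)-\sigma[\mu]-\sigma(\mu;A)\},\\
\kappa_1=\kappa(\mu,M),\qquad\kappa_3=\kappa[\mu],\qquad\rho_1=\rho(\mu,M),\qquad\rho_3=\rho[\mu].
\end{gather*}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm_beta}]
Since $K$ is block diagonal, $\mu=-\epsilon^*$, $M=\diag\{M_\beta,0\}$ and
$A=\diag\{A_\beta,-1/\alpha_2\}$. By (\ref{dm5}), the last block of $A$ contributes nothing to
$\sigma(\mu;A)$. In the notation of Section~\ref{DMs} we have $\mu_l=-T_l$, $\delta_l=B_l$,
$X_l^{\mu\mu}=C_l$ and $X_l^{\delta\mu}=-P_l$. Contracting a pair of arguments $b,c$ with
$\phi A_\beta$ turns $b_lc_l$ into $Z_{1dl}$ and $X_l^{bc}$ into $J_l$. Contracting with
$\phi M_\beta$ turns $b_lc_l$, $X_l^{bc}$ and $b_lX_l^{\mu c}$ into $Z_{dl}-Z_{1dl}$, $U_l-J_l$
and $-H_l$. Now (\ref{dm2}) and (\ref{dm4}) give $b_{11}$, (\ref{dm1}) gives $\kappa_1$ and
$\kappa_3$, and (\ref{dm3}) gives $\rho_1$ and $\rho_3$.
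\end{proof}

\section{Derivation of the general formula}\label{derivation}

The statistics and the five numbers are invariant under affine changes of parameter. We may
therefore take $\omega_0=0$ and $K(0)=I$. Then $\delta=O(1)$, the $j$th derivatives of $\ell_l$ are
$O(n^{-j/2}\Lambda_l)$ for $j\le4$, and all our trilinear forms are $O(n^{-1/2})$. The matrices $A$ and $M$
become the orthogonal projections onto the null hypothesis $\mathcal{T}$, a linear subspace, and
onto its complement. Put
\[
z=\ell'(0),\qquad u=Az,\qquad w=Mz,\qquad \zeta=A\delta=\delta-\mu .
\]
Below, $n$ is large and $C$ denotes constants that do not depend on $n$.

The null covariance matrix of $V=n^{-1/2}\sum_l\xi_l$ is bounded above by (A1). It is bounded
below by (A3), since $|\Es_0e^{\ii X}|\ge1-{\rm var}_0(X)/2$. After applying to the $\xi_l$ a linear
map that is bounded together with its inverse, we may assume that this matrix is the identity and
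that $V=(z,h)$. A centred derivative of $\ell$ at $0$ of order $j\le3$ is linear in $V$ and has
null variance $O(n^{1-j})$, so its coefficients are $O(n^{(1-j)/2})$. Its coefficient on $z$ is its
null covariance with $z$. In particular,
\begin{equation}\label{hessian}
\ell''(0)=-I+\Gamma(z;\cdot,\cdot)+Q,\qquad Q\mbox{ linear in }h .
\end{equation}

We first approximate the law of $V$. Let $\varphi$ be the normal density on $\mathbb{R}^m$ with
mean $(\delta,0)$ and identity covariance. With $g_l=n^{-1/2}a^\top\xi_l$, define
\[
\chi(a)=\sum_l\Es_0\bigl[\tfrac12g_l\{\ell_l''(\delta,\delta)+\ell_l'(\delta)^2\}
+\tfrac12g_l^2\,\ell_l'(\delta)+\tfrac16g_l^3\bigr],\qquad
\psi=\{1+\chi(-\nabla)\}\varphi .
\]
The cubic polynomial $\chi$ has coefficients $O(n^{-1/2})$. If the $h$-part of $a$ is zero, then
$g_l=\ell_l'(a)$ and
\begin{equation}\label{chi}
\chi(a)=\tfrac12\sigma(a;\delta,\delta)+\tfrac12\rho(a,a,\delta)+\tfrac16\rho[a].
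\end{equation}

\begin{lemma}\label{edgeworth}
Let $\bar V=V+n^{-2}N$, where $N$ is an independent standard normal vector. The density of
$\bar V$ differs from $\psi$ by $O(n^{-1})$ in $L^1$.
\end{lemma}

\begin{proof}
Expand $\pi_l(y;\delta)$ about $\delta=0$ to second order, with integral remainder. By (A1), the
first three cumulants of $a^\top V$, divided by $1!$, $2!$ and $3!$, are the homogeneous parts of
$a^\top(\delta,0)+|a|^2/2+\chi(a)$, up to coefficients $O(n^{-1})$. The functions
$f_l(a)=\Es\exp(\ii a^\top\xi_l)$ have uniformly bounded derivatives of each order, and so do
their logarithms on a small ball $|a|\le r$. Hence, for $|a|\le r\sqrt n$, the Fourier transform
of the density of $\bar V$ is
\[
\wh\varphi(a)\exp\{\chi(\ii a)+\varrho(a)\},
\]
where $\varrho$ and each of its derivatives are $O\{n^{-1}(1+|a|)^4\}$. For small $r$ we have
$|\chi(\ii a)|+|\varrho(a)|\le1+|a|^2/4$ in this range. As $\wh\psi=\wh\varphi\,\{1+\chi(\ii a)\}$,
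the difference of the two transforms and its derivatives up to order $m+1$ are at most
$Cn^{-1}(1+|a|)^Ce^{-|a|^2/4}$ there.

Now let $|a|>r\sqrt n$. Since $\pi_l(\cdot;\delta)-\pi_l(\cdot;0)$ is $O(n^{-1/2})$ in $L^1$,
(A3) gives $\sum_l\{1-|f_l(a/\sqrt n)|\}\ge n/C$. In a derivative of $\prod_lf_l(a/\sqrt n)$ of
order at most $m+1$, each term keeps all but at most $m+1$ of the factors, so the derivative is
$O(n^{m+1}e^{-n/C})$. The factor $\exp\{-|a|^2/(2n^4)\}$ due to $N$ and its derivatives have
$L^1$ norms $O(n^C)$. Thus both transforms and their derivatives have exponentially small $L^1$
norms on this region. By Fourier inversion, the two densities differ at $v$ by at most
$Cn^{-1}(1+|v|)^{-m-1}$, which is integrable.
\end{proof}

We next compare the statistics. Let $\mathcal{E}$ be the event that $|V|\le\log n$, that
$\sum_l\Lambda_l\le Cn$ and that both estimators have length at most $r\sqrt n$, where $r$ is a
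small constant. By Lemma~\ref{edgeworth}, Chebyshev's inequality and (A2),
$\Pr(\mathcal{E})=1-O(n^{-1})$. Write $X\doteq X'$ if $|X-X'|\le Cn^{-1}(1+|V|)^C$ on
$\mathcal{E}$, and $X\approx X'$ if this holds with $n^{-1/2}$ in place of $n^{-1}$.

\begin{lemma}\label{stochastic}
Let $\gamma_1=0$, $\gamma_2=-\kappa/3$, $\gamma_3=\rho/3$ and $\gamma_4=\kappa/6$. Then
$S_2^*\doteq S_2$ and $S_i\doteq|w|^2+R_i(V)$, where $R_i$ is a cubic polynomial with
coefficients $O(n^{-1/2})$ of the form
\[
R_i=\gamma_i[w]-\tfrac13\rho[w]-\rho(w,w,u)-\sigma(w;u,u)+(\mbox{terms linear in }h).
\]
\end{lemma}

\begin{proof}
On $\mathcal{E}$ we have $\ell'''=O(n^{-1/2})$ and $\ell''''=O(n^{-1})$ throughout the ball
$|\omega|\le r\sqrt n$. For small $r$ it follows that $\ell''\le-I/2$ on this ball. Since
$\wh\ell\ge\wt\ell\ge\ell(0)$, both estimators have length at most $4|z|$. In that range
$\ell'''\doteq\kappa$, $\ell'(\omega)\approx z-\omega$ and
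$K(\omega)\doteq I+\dot K(\omega;\cdot,\cdot)$. The likelihood equations $\wh\ell'=0$ and
$A\wt\ell'=0$ therefore give
\[
\wh\omega\approx z,\qquad \wt\omega\approx u,\qquad \Delta\approx w,\qquad \wt\ell'\approx w .
\]
These approximations may be substituted in any form with coefficients $O(n^{-1/2})$.

By (\ref{hessian}) and Taylor's formula,
\[
2\{\ell(\omega)-\ell(0)\}\doteq|z|^2-|\omega-z|^2+Q(\omega,\omega)+\Gamma(z;\omega,\omega)
+\tfrac13\kappa[\omega].
\]
Here $|\wh\omega-z|^2\doteq0$ and $|\wt\omega-z|^2=|\wt\omega-u|^2+|w|^2\doteq|w|^2$. Subtracting,
and using $\Gamma[a]+\kappa[a]/3=-\rho[a]/3$, we obtain
\[
S_1\doteq|w|^2-\tfrac13(\rho[z]-\rho[u])-\Gamma(w;u,u)+Q(z,z)-Q(u,u).
\]
As $z=u+w$, this is the assertion for $S_1$.

Let $D=-\wh\ell''(\Delta,\Delta)$. Expanding $\ell$ and $\ell'$ about $\wh\omega$ gives
\[
S_1\doteq D+\tfrac13\kappa[w],\qquad S_4\doteq D+\tfrac12\kappa[w].
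\]
By (\ref{hessian}) and (\ref{bartlett}),
$\wh K+\wh\ell''\doteq Q+(\dot K+\Gamma+\kappa)(z;\cdot,\cdot)=Q$. Hence
\[
S_2\doteq D+Q(w,w).
\]
For the score statistic we complete a square. Since $\wt\ell'-\wt K\Delta\approx0$,
\[
S_3-2S_4+\Delta^\top\wt K\Delta=(\wt\ell'-\wt K\Delta)^\top\wt K^{-1}(\wt\ell'-\wt K\Delta)\doteq0 .
\]
Moreover $\Delta^\top\wt K\Delta\doteq S_2-\dot K[w]$. So, by (\ref{bartlett2}),
\[
S_3\doteq D+\kappa[w]+\dot K[w]-Q(w,w)\doteq S_1+\tfrac13\rho[w]-Q(w,w).
\]
Finally, $S_2^*=\min_{a\in\mathcal{T}}(\Delta+a)^\top\wh K(\Delta+a)$. Thus
$S_2-S_2^*=O(|A\wh K\Delta|^2)\doteq0$, because $A\wh K\Delta\approx Aw=0$.
\end{proof}

The last lemma shows that the Laplace transform may be expanded in the obvious way. In integrals
over $v\in\mathbb{R}^m$, the letters $u$, $w$ and $h$ denote the corresponding parts of $v$.

\begin{lemma}\label{transfer}
Let $S\doteq|w|^2+R(V)$, where $R$ is a cubic polynomial with coefficients $O(n^{-1/2})$. Then
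$\Pr(S\le x)=\Phi_n(x)+O(n^{-1})$ for every $x>0$, where $\Phi_n$ is continuous on $(0,\infty)$ and
\begin{equation}\label{transform}
-s\int_0^\infty e^{sx}\Phi_n(x)\,\dd x=\int e^{s|w|^2}(\psi+sR\varphi)\,\dd v,\qquad s<0 .
\end{equation}
\end{lemma}

\begin{proof}
Put $S^\pm(v)=|w|^2+R(v)\pm Cn^{-1}(1+|v|)^C$. Outside an event of probability $O(n^{-1})$ we
have $|\bar V-V|\le n^{-1}$, $|\bar V|\le2\log n$ and $S^-(\bar V)\le S\le S^+(\bar V)$. By
Lemma~\ref{edgeworth}, it suffices to integrate $\psi$ over $\{S^\pm\le x,\ |v|\le2\log n\}$.
Because $\psi$ has Gaussian tails, the truncation of $v$ can be imposed or dropped at a cost of
$O(n^{-1})$.

Use as coordinates $\varsigma=|w|^2$ and the point $v_x$ obtained from $v$ by rescaling $w$ to
length $\sqrt x$. We compare the conditions $S^\pm\le x$ and $\varsigma\le x-R(v_x)$ for
$|v|\le2\log n$. If $|\varsigma-x|>x/2$, both reduce to $\varsigma\le x$. Otherwise
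\[
S^\pm(v)=\varsigma+R(v_x)+O\{(n^{-1}+n^{-1/2}|\varsigma-x|)(1+|v_x|)^C\}.
\]
Since $n^{-1/2}(\log n)^C\to0$, the two conditions agree outside a strip
$|\varsigma-x+R(v_x)|\le Cn^{-1}(1+|v_x|)^C$.

For $|\varsigma-x|\le x/2$ the Jacobian is smooth, and $\varphi$, $\partial\varphi/\partial\varsigma$
and $n^{1/2}(\psi-\varphi)$ are all $O(e^{-|v_x|^2/4})$. The strip therefore has $|\psi|$-measure
$O(n^{-1})$, and the integral of $\psi$ over $\{\varsigma\le x-R(v_x)\}$ can be expanded to first
order in $R(v_x)$ with error $O(n^{-1})$. The result is
\[
\Phi_n(x)=\int_{|w|^2\le x}\psi\,\dd v-\frac{\dd}{\dd x}\int_{|w|^2\le x}R\varphi\,\dd v ,
\]
and (\ref{transform}) follows from Fubini's theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_general}]
We evaluate (\ref{transform}) with $R=R_i$. Let $\tau=(1-2s)^{-1}$, so that
$s=(\tau-1)/(2\tau)$. Completing the square gives
\[
\Psi:=\int e^{s|w|^2}\varphi\,\dd v=\tau^{\nu/2}\exp\{(\tau-1)|M\delta|^2/2\}.
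\]
It also shows that, under the density $e^{s|w|^2}\varphi/\Psi$, the vectors
$w\sim N(\tau\mu,\tau M)$, $u\sim N(\zeta,A)$ and $h\sim N(0,I)$ are independent. The terms linear
in $h$ thus have mean zero, and
\begin{multline*}
s\int e^{s|w|^2}R_i\varphi\,\dd v=\frac{\tau-1}{2}\,\Psi\bigl\{\tau^2\gamma_i[\mu]+3\tau\gamma_i(\mu,M)
-\tfrac13\tau^2\rho_3-\tau\rho_1\\
-\tau\rho(\zeta,\mu,\mu)-\rho(\zeta,M)-\sigma(\mu;\zeta,\zeta)-\sigma(\mu;A)\bigr\}.
\end{multline*}
The operator $-\nabla$ acts on $\varphi$ as differentiation with respect to its mean, and $\Psi$
does not depend on the mean of $h$. Applying (\ref{chi}) as a differential operator to $\Psi$, we get
\begin{multline*}
\int e^{s|w|^2}(\psi-\varphi)\,\dd v=\frac{\tau-1}{2}\,\Psi\bigl\{\sigma(\mu;\delta,\delta)
+\rho(\delta,M)+(\tau-1)\rho(\delta,\mu,\mu)\\
+(\tau-1)\rho_1+\tfrac13(\tau-1)^2\rho_3\bigr\}.
\end{multline*}
Add the two displays and put $\zeta=\delta-\mu$. The terms $\rho(\cdot,M)$, including $\rho_1$,
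cancel. The other terms that do not involve $\gamma_i$ sum, inside the braces, to
\[
2\sigma(\mu;\mu,\delta)-\rho(\delta,\mu,\mu)-\sigma[\mu]-\sigma(\mu;A)+\tfrac13(\tau+1)\rho_3 .
\]
By (\ref{bartlett}), $2\sigma(\mu;\mu,\delta)-\rho(\delta,\mu,\mu)=\dot K(\delta;\mu,\mu)$. Hence
(\ref{transform}) equals
\begin{equation}\label{generating}
\Psi\Bigl[1+(\tau-1)\bigl\{b_{11}+\tfrac16(\tau+1)\rho_3+\tfrac32\tau\gamma_i(\mu,M)
+\tfrac12\tau^2\gamma_i[\mu]\bigr\}\Bigr].
\end{equation}
With the $\gamma_i$ of Lemma~\ref{stochastic}, the bracket is $1+\sum_{k=0}^3b_{ik}\tau^k$, where
the $b_{ik}$ are as in (\ref{table}). Setting $\tau=1$ shows that they sum to zero. By
(\ref{laplace}), $\Psi\tau^k$ is the transform of $G_{\nu+2k,\lambda}$. Uniqueness of Laplace
transforms gives $\Phi_n=G_{\nu,\lambda}+\sum_kb_{ik}G_{\nu+2k,\lambda}$, which proves
(\ref{expansion}).
\end{proof}

\section{Power comparisons}\label{power}

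Let $\Pi_i$ be the power of the test that rejects when $S_i>x$, with the $O(n^{-1})$ term
omitted, and let $g_{\nu,\lambda}$ be the density of $G_{\nu,\lambda}$. From (\ref{generating})
and the identity $G_{\nu,\lambda}-G_{\nu+2,\lambda}=2g_{\nu+2,\lambda}$,
\[
\Pi_i-\Pi_j=3(\gamma_i-\gamma_j)(\mu,M)\,g_{\nu+4,\lambda}(x)
+(\gamma_i-\gamma_j)[\mu]\,g_{\nu+6,\lambda}(x).
\]
This one formula contains the constants $k_1,\ldots,k_{12}$ of Section~5 of LF. For example,
$\Pi_1-\Pi_4=-\frac12\kappa_1g_{\nu+4,\lambda}(x)-\frac16\kappa_3g_{\nu+6,\lambda}(x)$.

Replacing $\epsilon$ by $-\epsilon$ leaves $\lambda$ unchanged and reverses the sign of $\mu$, and
hence that of $\Pi_i-\Pi_j$. An advantage of one test at $\epsilon$ is therefore matched by an
equal disadvantage at $-\epsilon$. This gives the conclusion of LF that, to this order, none of the
four tests dominates another.

\section{Tests for the precision parameter}\label{test_phi}

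Consider now $\mathcal{H}_0:\phi=\phi_0$ under the alternative $\phi=\phi_0+\epsilon$, with $\beta$
as the nuisance parameter. Write $\alpha_2'=\partial\alpha_2/\partial\phi$.

\begin{theorem}[Lemonte and Ferrari]\label{thm_phi}
Assume {\rm (A1)--(A3)}. Then {\rm (\ref{expansion})} and {\rm (\ref{table})} hold with $\nu=1$,
$\lambda=-\alpha_2\epsilon^2/2$ and
\begin{gather*}
b_{11}=\frac{(\alpha_2'-\alpha_3)\epsilon^3}{2}+\frac{p\epsilon}{2\phi_0},\qquad
\kappa_1=-\frac{\alpha_3\epsilon}{\alpha_2},\qquad \kappa_3=\alpha_3\epsilon^3,\\
\rho_1=-\frac{(2\alpha_3-3\alpha_2')\epsilon}{\alpha_2},\qquad
\rho_3=(2\alpha_3-3\alpha_2')\epsilon^3 .
\end{gather*}
\end{theorem}

\begin{proof}
Here $\mu=\delta=\epsilon e_\phi$, $A=\diag\{K_\beta^{-1},0\}$ and $M=\diag\{0,-1/\alpha_2\}$. We
have $\kappa[e_\phi]=\alpha_3$ and $\dot K[e_\phi]=-\alpha_2'$. By (\ref{bartlett2}),
$\rho[e_\phi]=2\alpha_3-3\alpha_2'$ and $\sigma[e_\phi]=\alpha_3-2\alpha_2'$. By (\ref{dm5}),
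$\sigma(e_\phi;A)=-p/\phi_0$. Now apply Theorem~\ref{thm_general}.
\end{proof}

These are the coefficients in Section~6 of LF. The noncentrality parameter is given there as
$-\alpha_2\epsilon^2$, which corresponds to the convention in which the mean is $\nu+\lambda$.

\section{Concluding remarks}\label{conclusions}

Both expansions of LF are instances of (\ref{generating}). The statistic enters that formula only
through the cubic form $\gamma_i$, and the model only through $K$, $\kappa$ and $\dot K$. For
another regression model it is therefore enough to redo the two differentiations (\ref{dm1}) and
(\ref{dm2}). Like the results of LF, ours do not cover lattice responses, for which (A3) fails in
general.

\end{document}
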